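# Randomized Algorithms Need Nearly √n Newton Systems for Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracing the central trajectory halves the gap of a monotone linear complementarity problem over the $n\times n$ positive semidefinite matrices with $O(\sqrt n)$ Newton systems. We prove that every randomized algorithm that sees the problem only through Newton systems needs $\Omega(\sqrt n/\log^2 n)$ of them, even when it starts at a center. The systems are solved exactly, may use any monotone scaling, and may be posed for the transposed operator. The cone is known and all other computation is free. For semidefinite programs we obtain the same bound under two restrictions. The solutions carry Gaussian errors of inverse polynomial size, and the scalings are polynomially conditioned, with all but a small fixed fraction of their eigenvalues bounded above and below by positive constants.

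**Key words** Central Trajectory, Complementarity Problem, Semidefinite Program, Interior Point Algorithm, Randomized Lower Bound

## 1 Introduction.

Shida, Shindoh and Kojima [14] proved that a strictly feasible monotone complementarity problem over a convex cone has a central trajectory. Each center is the intersection of the maximal monotone set defining the problem with a set determined by a barrier for the cone. Path-following methods linearize the second set and compute the intersection again. For a barrier with parameter $\theta$, they need $O(\sqrt\theta)$ such steps to halve the gap [7, 12, 17]. **The aim of this paper is to show that no algorithm based on these intersections, deterministic or randomized, can lower the exponent $1/2$, already for linear problems over the semidefinite cone.**

Earlier lower bounds for interior-point methods restrict the motion of the iterates. Todd and Ye [16] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods for linear programs. Deza, Nematollahi and Terlaky [3] and Allamigeon, Gaubert and Vandame [2] treated methods that stay near a central trajectory. Kornowski and Shamir [8] allowed arbitrary iterates for matrix games, but only matrix-vector products and deterministic algorithms. Randomization matters here, because random right-hand sides reveal statistics such as the leverage scores used by Lee and Sidford [9].

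Let $\mathcal E$ be the space of real symmetric $n\times n$ matrices, with dimension $N=n(n+1)/2$, inner product $\langle x,y\rangle=\operatorname{tr}xy$ and norm $|x|$. Let $C$ be the positive semidefinite cone. Its barrier $-\log\det$ has $\theta=n$. For a maximal monotone set $\mathcal M\subset\mathcal E\times\mathcal E$, the problem is

$$\text{Find }(x,y)\in\mathcal M\cap(C\times C)\text{ such that }\langle x,y\rangle=0.\tag{1}$$

We consider two families:
$$\mathcal M_L=\{(x,y):y-I=L(x-I)\},\qquad \mathcal M_W=(I+W)\times(I+W^\perp).$$
Here $L$ is a linear operator with $\langle x,Lx\rangle>0$ for $x\ne0$, and $W$ is a subspace of $\mathcal E$. The second family describes the primal-dual pair of the semidefinite program $\min\{\operatorname{tr}x:x\in(I+W)\cap C\}$. In both families $(I,I)$ is a center with gap $n$.

**Definition 1.1.** A *Newton system* for $\mathcal M$ asks for the point of $\mathcal M\cap\mathcal A$, where $\mathcal A$ is an $N$-dimensional affine subspace on which $\langle x-x',y-y'\rangle\le0$. A *halving pair* for $\mathcal M$ is a pair $(x,y)\in C\times C$ within distance $1/20$ of $\mathcal M$ such that $\langle x,y\rangle\le n/2$. A *standard vector* is a centered Gaussian vector in $\mathcal E$ whose covariance is $1/N$ times the identity. ∎

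The sign condition on $\mathcal A$ is the one that [14, Lemma 2.3] establishes for the barrier sets. For $\mathcal M_L$ we have the following.

- Every Newton system has exactly one solution.
- Newton systems include products with $L$, and all equations $(L+H)\Delta=r$ with $H$ monotone, symmetric or not.
- Starting at $(I,I)$, the path-following method of Kojima, Shindoh and Hara [7] finds a halving pair with $O(\sqrt n)$ Newton systems.

Our main result is as follows.

**Theorem 1.2.**

(i) *There is $c_0>0$ such that for all large $n$ there is a random operator $L$ with the following property. Suppose that a randomized algorithm accesses $L$ only through exact solutions of at most $c_0\sqrt n/\log^2n$ adaptively chosen Newton systems, each for $\mathcal M_L$ or for $\mathcal M_{L^T}$. Then it outputs a halving pair for $\mathcal M_L$ with probability at most $1/n$.*

(ii) *There is $\beta>0$, and for each $m\ge1$ there is $c_m>0$, such that for all large $n$ there is a random subspace $W$ with the following property. Let $\chi\ge2$. Suppose that a randomized algorithm accesses $W$ only by submitting systems*
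$$H\Delta x+\Delta y=r,\qquad \Delta x\in W,\quad\Delta y\in W^\perp,$$
*where $H$ is symmetric, has its eigenvalues in $[n^{-m},n^m]$, and has at most $\beta N$ of them outside $[1/\chi,\chi]$. It receives $\Delta x$ and $\Delta y$, each perturbed by $n^{-m}|r|$ times an independent standard vector. If it submits at most $c_m\sqrt n/(\chi\log^2n)$ systems, then it outputs a halving pair for $\mathcal M_W$ with probability at most $1/n$.*

By (i), path following is optimal in this model up to a factor $O(\log^2n)$.

The scalings in (ii) include those of the usual feasible methods. Let $H$ be the Hessian of $-\log\det$ at a point $w$ with $\operatorname{tr}w+\operatorname{tr}w^{-1}=O(n)$. Markov's inequality shows that $H$ is admissible with $m=3$ and $\chi=O(1)$. Now let $(x,y)$ be feasible, with gap at most $n$ and $\lambda_{\min}(xy)=\Omega(1)$. Monotonicity gives $\operatorname{tr}(x+y)\le2n$, so $w$ may be $x$, $y^{-1}$ or the Nesterov–Todd scaling point [13].

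The hard instances contain a chain of matrices of rank two. The operator maps each link to an indefinite matrix, and feasibility transfers the signal to the absolute value of that matrix, which gives the next link. Chains revealed one link at a time, and their concealment by randomness, are familiar from oracle complexity [11, 18]. Simchowitz, El Alaoui and Recht [15] bounded what matrix-vector products reveal about a planted vector. The additional difficulties here are that the links are not uniformly distributed in $\mathcal E$, and that one Newton system with the right scaling would traverse the whole chain.

## 2 Proof of Theorem 1.2

We write $1$ for the identity operator, $\|\cdot\|$ for the spectral norm, $P_V$ for the orthogonal projection onto $V$, and $(b\otimes a)x=\langle a,x\rangle b$. A *contraction* is an operator of norm at most one.

The constants are chosen in this order: $\alpha\in(0,1/2)$, a small $\kappa$, a large $\gamma$, and a small $c$. Put
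$$\rho=\kappa/\sqrt n,\qquad\varepsilon=n^{-\gamma},\qquad T=\lfloor c\sqrt n/\log n\rfloor.$$
Until the end of the proof of Lemma 2.4, constants in $O(\cdot)$ depend at most on $\alpha$. Exponents in $n^{O(1)}$ never depend on $\gamma$.

We use Minty's coordinates $(x,y)=(I+p+q,\ I+p-q)$, in which
$$\langle x-x',y-y'\rangle=|p-p'|^2-|q-q'|^2.$$
A contraction $Q$ defines the maximal monotone set $\mathcal M[Q]=\{q=Qp\}$. If $\|Q\|<1$, then $\mathcal M[Q]=\mathcal M_L$ and $\mathcal M[Q^T]=\mathcal M_{L^T}$, with $L=(1-Q)(1+Q)^{-1}$. If $Q=2P_W-1$, then $\mathcal M[Q]=\mathcal M_W$. The subspaces $\mathcal A$ are the sets $\{p=r+Kq\}$ with $K$ a contraction. A Newton system is therefore an equation
$$(1-KQ)p=r.\tag{2}$$

**The chain.** Let $u_1,w_1,\dots,u_T,w_T$ be a uniformly random orthonormal system in $\mathbb R^n$, and put $h_k=(u_k,w_k)$. Define
$$f_k=\frac{u_ku_k^T+w_kw_k^T}{\sqrt2},\qquad b_k=\frac{u_ku_k^T-w_kw_k^T}{\sqrt2}.$$
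The matrix $I_k=I-\sqrt2\sum_{l<k}f_l$ is a projection of rank $n_k=n-2k+2$. Put
$$a_0=-I/\sqrt n,\qquad a_k=(1-2/n_k)^{-1/2}\,(f_k-\sqrt2\,I_k/n_k).$$
For $k\ge1$, the matrix $a_k$ is traceless and supported on the range of $I_k$, where each earlier $a_l$ is scalar. Hence the *chain vectors* $a_0,\dots,a_T,b_1,\dots,b_T$ are orthonormal. Their span $\mathcal H$ is also the span of $I$ and all $f_k,b_k$. Let $\mathcal H_s=\operatorname{span}\{a_k,b_k:k\ge s\}$ for $s\ge1$.

The first lemma shows that halving the gap requires reaching the end of the chain.

**Lemma 2.1.** *Let $Q$ be a contraction with $|Q^Tb_k-a_{k-1}|\le2/n$ for all $k$. Every halving pair for $\mathcal M[Q]$ satisfies*
$$p\neq0,\qquad\langle a_T,p\rangle\ge|p|/(6\sqrt n).\tag{3}$$

*Proof:* We have $|q-Qp|\le1/20$. Since $I+p\in C$, we also have $|p|\le n+\operatorname{tr}p+\sqrt n$. Substitute this into
$$n/2\ge n+2\operatorname{tr}p+|p|^2-|q|^2\ge n+2\operatorname{tr}p-|p|/10-1/400.$$
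For large $n$ we obtain $\operatorname{tr}p\le-n/5$. Thus $|p|\le n$ and $\langle a_0,p\rangle\ge\sqrt n/5$.

Since $f_k\pm b_k\in C$, we have $\langle f_k-b_k,x\rangle+\langle f_k+b_k,y\rangle\ge0$. Therefore
$$\langle f_k,I+p\rangle\ge\langle b_k,q\rangle\ge\langle a_{k-1},p\rangle-2.05.$$
Also $\sqrt2\langle I_k,I+p\rangle/n_k\le1.5$, and $\langle a_k,p\rangle=\langle a_k,I+p\rangle$. So $\langle a_k,p\rangle\ge\langle a_{k-1},p\rangle-4$ whenever the right side is nonnegative. It follows that $\langle a_T,p\rangle\ge\sqrt n/5-4T\ge\sqrt n/6$. ∎

The next lemma describes the posterior laws that will arise for a pair $h_k$. Let $\Pi$ be a projection of large rank $d$ on $\mathbb R^n$. For $Y\in\mathcal E$ write $Y^\circ=\Pi Y\Pi-\operatorname{tr}(\Pi Y)\Pi/d$.

**Lemma 2.2.** *Let $\Theta,\Theta'\in\mathcal E$ be supported on the range of $\Pi$, with spectral norms at most $t$. Let $(u,w)$ be an orthonormal pair in that range whose density, relative to the uniform law, is proportional to $\exp(d\,u^T\Theta u+d\,w^T\Theta'w)$. If $t$ is below an absolute constant, the following hold, together with their analogues for $w$ and $\Theta'$.*

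(1). $|\mathbb Euu^T-(\Pi+2\Theta^\circ)/d|=O(t^2/\sqrt d+1/d)$.

(2). *If $\ell\ge2$ and $V\subset\mathcal E$ has dimension at most $\ell$, then $|P_V(uu^T-\mathbb Euu^T)|=O(\ell/d)$, except with probability $e^{-\ell}$.*

(3). *A $4$-Lipschitz function of $(u,w)$ is within $10^{-3}$ of its mean under the uniform law, except with probability $e^{-\Omega(d)}$.*

*Proof:* Lift the law to $SO(d)$, whose Ricci curvature in the Frobenius metric is $(d-2)/4$. The Hessian of the exponent has norm at most $8td$. The Bakry–Émery criterion [10, Chapter 5] gives a logarithmic Sobolev inequality with constant $O(1/d)$. By Aida and Stroock [1], this implies
$$\|\varphi-\mathbb E\varphi\|_{L^\ell}\le O(\sqrt{\ell/d})\,\|\nabla\varphi\|_{L^\ell}\tag{4}$$
for Lipschitz $\varphi$ and $\ell\ge2$. The law is invariant under separate sign changes of $u$ and $w$. Hence, for unit $x$, the variables $\langle x,u\rangle$ and $\langle x,w\rangle$ have $L^4$ norm $O(d^{-1/2})$. In particular $S=\mathbb Euu^T$ has $\|S\|=O(1/d)$.

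(1). Take $x,y$ and an orthonormal basis $(e_i)$ in the range of $\Pi$. Integrate $\langle e_i,u\rangle\langle y,u\rangle$ by parts along the infinitesimal rotation $xe_i^T-e_ix^T$, and sum over $i$. This gives
$$dS-\Pi=2d\big(\Theta S-\mathbb E[(u^T\Theta u)uu^T]-\mathbb E[(w^T\Theta'u)wu^T]\big).$$
The variables $u^T\Theta u$ and $w^T\Theta'u$ have means $\operatorname{tr}\Theta S$ and $0$. Their standard deviations are $O(d^{-1/2})$ by (4). Thus, in spectral norm,
$$dS-\Pi=2(\Theta-\operatorname{tr}\Theta S)\,dS+O(d^{-1/2}).$$
This first yields $dS=\Pi+O(t+d^{-1/2})$. Substituting back yields $dS=\Pi+2\Theta^\circ+O(t^2+d^{-1/2})$. Passing to the Frobenius norm costs a factor $\sqrt d$.

(2). The function $\psi(u)=\max\{|vu|:v\in V,\ |v|=1\}$ is $1$-Lipschitz. Summing over an orthonormal basis of $V$ gives $\mathbb E\psi^2=O(\ell/d)$, so $\|\psi\|_{L^\ell}=O(\sqrt{\ell/d})$ by (4). Let $\varphi=|P_V(uu^T-S)|$. Applying (4) with exponent $2$ to each coordinate gives $\mathbb E\varphi^2=O(\ell/d^2)$. Since $|\nabla\varphi|\le2\psi$, (4) gives $\|\varphi\|_{L^\ell}=O(\ell/d)$. Now use Markov's inequality.

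(3). Under the uniform law the exceptional probability is $e^{-\Omega(d)}$, by (4) with $\ell$ a small multiple of $d$. The density is at most $e^{4td}$. ∎

**The product game.** A *shift of rank $D$* is an operator $\sum_{i\le D}e_i'\otimes e_i$ in which the $2D$ vectors are orthonormal. Its *initial space* is spanned by the $e_i$, and its *final space* by the $e_i'$. Let
$$J=\sum_{k=1}^Tb_k\otimes a_{k-1}+J',$$
where $J'$ is a uniformly random shift of rank $\lfloor\alpha N\rfloor$ on $\mathcal H^\perp$. Call $1,J,J^T,J^TJ,JJ^T$ the *words*. A product of words is a word or zero, and a word maps a chain vector to a chain vector or zero.

The game has $T$ rounds. In round $s$ the player chooses a unit *query* $v_s$. It must be orthogonal to all earlier queries and replies, and to $a_0,\dots,a_{s-1},b_1,\dots,b_{s-1}$. The player then receives $h_s$ and four *replies*, namely the vectors $\omega v_s$ for the words $\omega\ne1$, each perturbed by $\varepsilon$ times an independent standard vector.

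Let $V_s$ be the span of the $5s$ *exact vectors* $\omega v_j$ with $j\le s$, and let $Z_s=\mathcal H+V_s$. Both spaces are invariant under all words.

We sample $J$ as the game proceeds. Given the chain and everything sampled before round $s$, the restriction of $J$ to $Z_{s-1}^\perp$ is a uniform shift of rank $\lfloor\alpha N\rfloor-2(s-1)$. Let $v_s^\perp$ be the normalized projection of $v_s$ onto $Z_{s-1}^\perp$. Orthonormalize the five vectors $\omega v_s^\perp$, starting with $v_s^\perp$, and let $J_s$ be the $5\times5$ matrix of $J$ in the resulting basis. Rotations fixing $Z_{s-1}$ and $v_s^\perp$ preserve the conditional law. So the other four basis vectors form a uniform frame independent of $J_s$, and the remaining shift is again uniform. We generate that frame by orthonormalizing four new standard vectors against $Z_{s-1}$ and $v_s$.

Thus $Z_s$ has the ordered basis of *generators*
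$$\text{chain vectors},\ v_1,z_1,\dots,z_4,\ v_2,z_5,\dots,z_8,\ \dots,\ v_s,\dots,z_{4s}.$$
In its Gram–Schmidt orthonormalization, $J$ is block diagonal, with the chain block followed by $J_1,\dots,J_s$. The $z_i$, the $J_j$ and the chain are independent. The game stops if any construction is undefined. This does not happen on the events used below.

Let $\mathcal Z$ be the event that the following hold in all rounds played.

(a) Each $z_i$ has norm within $n^{-1/2}$ of $1$, and its projection onto the span of the earlier generators has norm at most $n^{-1/2}$. Each perturbation has norm at most $2\varepsilon$.

(b) $|\langle z_i,g\rangle|\le n^{-3/4}$ for all $g$ among $I/\sqrt n$, $f_k$, $b_k$.

(c) $\|\sum_i t_iz_i\|=O(|t|/\sqrt n)$ for all real vectors $t$.

(d) For each $s$, the Gram matrix of the five vectors $\omega v_s^\perp$ is within $n^{-1/4}$ of $\Gamma$. Here $\Gamma$ has diagonal $(1,\alpha,\alpha,\alpha,\alpha)$, first row and column $(1,0,0,\alpha,\alpha)$, and zeros elsewhere.

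The matrix $\Gamma$ is positive definite because $\alpha<1/2$. The event $\mathcal Z$ fails with probability $e^{-\Omega(\sqrt n)}$. Indeed, (a) and (b) are Gaussian tail bounds. For (c), the variable $x^T(\sum t_iz_i)x$ has variance $1/N$ for unit $x$ and $t$, and we take nets of sizes $9^n$ and $9^{4T}$. For (d), each entry is distributed as a bounded quadratic form at a uniform unit vector, and so concentrates about the normalized trace.

Let $\mathcal G_s$ be the event that $\sum_{j\le s}\langle v_j,g\rangle^2\le\rho^2$ for every chain vector $g$.

**Lemma 2.3.** *On $\mathcal Z\cap\mathcal G_s$ the following hold.*

(1). *The Gram matrix of the exact vectors and its inverse have norm $O(1)$. The next query has projection at most $n^{O(1)}\varepsilon$ onto $V_s$.*

(2). *$|P_{V_s}g|=O(\rho)$ for each chain vector $g$. Hence $\|P_{V_s}P_{\mathcal H}\|=o(1)$.*

(3). *The Gram matrix of the generators is within $o(1)$ of the identity in spectral norm.*

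*Proof:* We use induction on $s$. Assertions (1) and (2) for the earlier rounds give
$$\sum_{j\le s}|P_{Z_{j-1}}v_j|^2\le2\sum_{j\le s}\big(|P_{\mathcal H}v_j|^2+|P_{V_{j-1}}v_j|^2\big)=O(T\rho^2)+n^{O(1)}\varepsilon=o(1).$$
With (a), this puts the triangular Gram–Schmidt matrix within $o(1)$ of the identity in Frobenius norm. This proves (3).

It also gives $v_j=v_j^\perp+o(1)$. So the Gram matrix of the exact vectors has diagonal blocks $\Gamma+o(1)$. Its other entries are $\langle v_j,\omega^T\omega'v_i\rangle$ with $i<j$. They have size at most $2\varepsilon$, because $v_j$ is orthogonal to the earlier queries and replies. This proves the first part of (1), with constants independent of $s$. The second part follows from the same orthogonality.

Finally, $\langle\omega v_j,g\rangle=\langle v_j,\omega^Tg\rangle$. The squares of these numbers sum to at most $5\rho^2$, so (1) implies (2). ∎

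The following lemma is the key to the lower bound.

**Lemma 2.4.** *Suppose that before each round $s$ the player also names a contraction $K_s$. With probability at least $1-n^{-3}$, the events $\mathcal Z$ and $\mathcal G_T$ occur, and for every $s$*
$$\|P_{\mathcal H}(K_s-N^{-1}\operatorname{tr}K_s)P_{\mathcal H_s}\|\le1/100.\tag{5}$$

*Proof:* Fix $s\le k\le T$. Condition on the player's random choices and on all $h_l$ with $l\ne k$. Then $h_k$ is a uniform pair in the range of a known projection $\Pi$ of rank $d=n-2T+2$. Write $f=f_k$ and $b=b_k$. Let $\mathcal H_0$ be the span of $I$ and the $f_l,b_l$ with $l\ne k$. The vectors $f^\circ=f-\sqrt2\,\Pi/d$ and $b$ are orthogonal to each other and to $\mathcal H_0$. Since $|\Pi/d-I_k/n_k|^2=1/d-1/n_k$,
$$|a_k-f^\circ|=o(\rho).\tag{6}$$
We study the first $s-1$ rounds on the event $\mathcal Z\cap\mathcal G_{s-1}$, and put $V=V_{s-1}$.

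*Step 1: the signal is weak.* By Lemma 2.3, $Z_{s-1}$ is the direct sum of $V$, $\mathcal H_0$ and $\operatorname{span}(f,b)$. So there are unique numbers $\lambda_i,\lambda_i'$ with
$$\bar z_i:=z_i+\lambda_if+\lambda_i'b\in V+\mathcal H_0.$$
By uniqueness, they are determined in the round in which $z_i$ is drawn.

The projections of $f^\circ$ and $b$ onto $V+\mathcal H_0$ have norm $O(\rho)$. The matrix with columns $\bar z_i$ has norm at most $2+|\lambda|+|\lambda'|$. Taking inner products of the $\bar z_i$ with $f^\circ$ and $b$, and using (b), gives
$$|\lambda|+|\lambda'|\le O(\rho)(2+|\lambda|+|\lambda'|).$$
Hence $|\lambda|+|\lambda'|=O(\rho)$.

*Step 2: the replies can be computed from noisy observations and short advice.* The *advice* consists of the numbers $\lambda_i,\lambda_i'$ and the inner products of $f$ and $b$ with each $z_i$ and $v_j$, all rounded to multiples of $\varepsilon^2$. Denote the rounded coefficients by $\hat\lambda_i,\hat\lambda_i'$, and put
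$$y_i=z_i+\hat\lambda_if+\hat\lambda_i'b.\tag{7}$$

In each round, the queries, the advice and the $y_i$ so far determine the Gram matrix of the generators within $n^{O(1)}\varepsilon^2$. The Cholesky factorization is Lipschitz near the identity. So these data and the $J_j$ determine, to the same accuracy, the expansion of each exact reply in the generators.

In that expansion, express the chain vectors through $I$ and the $f_l,b_l$. Then replace each $z_i$ by $\bar z_i$ and delete the separate terms in $f$ and $b$. The value does not change, because the difference lies in $\operatorname{span}(f,b)\cap(V+\mathcal H_0)=\{0\}$. Replacing $\bar z_i$ by $y_i$ now gives the exact reply within $n^{O(1)}\varepsilon^2$, with no further use of $h_k$.

Consider the *modified game* whose replies are these approximations plus the usual perturbations. The perturbations have standard deviation $\varepsilon/\sqrt N$ in every direction. So we can couple the two games round by round, with the same $h_k$, $z_i$ and $J_j$. For large $\gamma$, the probability that $\mathcal Z\cap\mathcal G_{s-1}$ occurs and their replies differ is at most $n^{-10}$.

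*Step 3: the posterior.* On our event the advice takes at most $\exp(O(\gamma T\log n))$ values. For each value, define a *frozen game* in which that fixed value is used as the advice, in (7) and in all computations. It coincides with the modified game whenever the value is correct.

In a frozen game the player's view depends on $h_k$ only through the $y_i$. Since $f$ and $b$ are orthonormal, the density of $h_k$ given the $y_i$ is proportional to
$$\exp\big(N\langle Y,f\rangle+N\langle Y',b\rangle\big),\qquad Y=\sum\hat\lambda_iy_i,\quad Y'=\sum\hat\lambda_i'y_i.$$
This is the law of Lemma 2.2 with $\Theta,\Theta'=\frac{N}{\sqrt2d}\Pi(Y\pm Y')\Pi$.

Let $\mathcal V=\operatorname{span}(v_1,\dots,v_s)$. We claim that on our event, when the coupling succeeds and the advice is correct,
$$\|\Theta\|,\|\Theta'\|=O(\kappa),\qquad|P_{\mathcal V}Y^\circ|,\ |P_{\mathcal V}Y'^\circ|=o(\rho).\tag{8}$$
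We treat $Y$; the argument for $Y'$ is the same. We have $Y=\sum\hat\lambda_iz_i+O(\rho^2)$, so (c) gives $\|Y\|=O(\kappa/n)$ and (b) gives $\operatorname{tr}Y=O(\rho)$. The matrix $Y-\Pi Y\Pi$ has rank at most $4T$. Hence $|Y-Y^\circ|=o(\rho)$.

By Lemma 2.3 (3), the projections of $Y$ onto $\mathcal H$ and onto $\operatorname{span}(v_1,\dots,v_{s-1})$ are $o(\rho)$. Moreover $Y$ is within $n^{O(1)}\varepsilon^2$ of $V+\mathcal H_0$, and $V$ is almost orthogonal to $\mathcal H$. Therefore $Y$ is within $o(\rho)$ of $V$, and $\langle v_s,Y\rangle=o(\rho)$ by Lemma 2.3 (1). This proves (8).

*Step 4: estimates in a frozen game.* Condition on the $y_i$, the $J_j$ and the perturbations. This fixes $\mathcal V$ and $K_s$, and decides whether (8) holds. Suppose that it does. By Lemma 2.2 (1), the posterior means of $f^\circ$ and $b$ are $(2N/d^2)Y^\circ$ and $(2N/d^2)Y'^\circ$, with errors $O(\kappa\rho+1/d)$. They have norm $O(n^{-1/2})$. For small $\kappa$, their projections onto $\mathcal V$ have norm at most $\rho/4$.

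Apply Lemma 2.2 (2) with $\ell$ a small constant multiple of $\kappa\sqrt n$, and use (6). Except with probability $O(Te^{-\ell})$,
$$|P_{\mathcal V}g|\le\rho,\qquad\langle g',K_sg\rangle=O(n^{-1/2})\tag{9}$$
for $g\in\{a_k,b_k\}$ and all chain vectors $g'\notin\{a_k,b_k\}$. For the second estimate, note that $g'$ is within $O(1/n)$ of a known vector $g_0\in\mathcal H_0$, and apply the lemma to the line through $K_s^Tg_0$.

Under the uniform law, $f^\circ$ and $b$ have scalar covariances on the traceless matrices supported on the range of $\Pi$, since the orthogonal group acts irreducibly there. They are uncorrelated, as exchanging $u_k$ and $w_k$ shows. By Lemma 2.2 (3), except with probability $e^{-\Omega(n)}$,
$$|\langle g',(K_s-N^{-1}\operatorname{tr}K_s)g\rangle|\le10^{-3}+o(1)\qquad(g,g'\in\{a_k,b_k\}).\tag{10}$$

*Step 5: summation.* For small $c$ there are at most $e^{\ell/2}$ values of the advice. Summing over them, the probability in the original game that $\mathcal Z\cap\mathcal G_{s-1}$ occurs while (9) or (10) fails is at most $2n^{-10}$.

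Now sum over $s\le k$. The query $v_s$ is orthogonal to the chain vectors of index below $s$, so $\mathcal G_{s-1}$ and (9) for all $k\ge s$ imply $\mathcal G_s$. In (5), the blocks (10) contribute at most $2\cdot10^{-3}+o(1)$, and the remaining entries contribute $O(T/\sqrt n)=o(1)$. ∎

**Solving Newton systems in the game.** Let $V_s^+=V_s+\operatorname{span}(a_0,\dots,a_{s-1},b_1,\dots,b_s)$. This space is invariant under all words. On the event of Lemma 2.4, the exact vectors and the listed chain vectors form a well-conditioned basis of it. The player knows this basis within $2\varepsilon$, and the words act on it in a known way. So after round $s$ the player knows $P_{V_s^+}$ and all $\omega P_{V_s^+}$ within $n^{O(1)}\varepsilon$.

Given any $x$, the player can query its normalized component orthogonal to the vectors already held, or make any query if that component vanishes. Then $x$ is within $n^{O(1)}\varepsilon|x|$ of the new space $V_s^+$. Thus one round gives all products $\omega x$ to this accuracy. Since $a_T$ is orthogonal to the chain vectors listed in $V_s^+$, Lemma 2.3 (2) also shows that every vector so submitted satisfies
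$$|\langle a_T,x\rangle|=O(\rho)|x|\le|x|/(7\sqrt n),\tag{11}$$
provided $\kappa$ is small in terms of $\alpha$.

We use two operators:
$$Q_0=(1-1/n)J,\qquad Q_*=J+J^T+J^TJ+JJ^T-1.$$
The second is symmetric and orthogonal, and $Q_*b_k=a_{k-1}$.

**Lemma 2.5.** *The player can solve (2), for $K$ and $r$ of its choice, with error $n^{O(1)}\varepsilon|r|$ in the following cases.*

(1). *In $O(\log n)$ rounds, if $\alpha$ is a small absolute constant, $Q\in\{Q_0,Q_0^T\}$ and $K$ is any contraction.*

(2). *In $O(\chi\log n)$ rounds, if $\alpha=0.45$, $Q=Q_*$ and $K=(1-H)(1+H)^{-1}$. Here $H$ is as in Theorem 1.2 (ii), $\beta$ is a small absolute constant and $\chi\le n$.*

*With probability at least $1-2n^{-3}$, the event of Lemma 2.4 occurs and all these computations are accurate. The number of rounds may depend on $\gamma$ and $m$, and the exponent of the error on $m$.*

*Proof:* Suppose that $s$ rounds have been played. Put
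$$P=1-P_{V_s^+},\quad Q_1=Q(1-P),\quad Q_2=QP,\quad\tilde K=(1-KQ_1)^{-1}K,\quad\hat K=P\tilde KP.$$
In both cases $\|(1-KQ_1)^{-1}\|\le n^{O(1)}$, and (2) is equivalent to
$$p=(1-KQ_1)^{-1}r+\tilde KQ_2p.\tag{12}$$

The operator $\hat K$ is a contraction. Indeed, let $y=Py$ and $x=\tilde Ky$. Then $x=K(Q_1x+y)$ with $Q_1x\perp y$, so $|x|^2\le|(1-P)x|^2+|y|^2$. The player knows a contraction within $n^{O(1)}\varepsilon$ of $\hat K$. When we name an operator in Lemma 2.4, we form it from this approximation; the difference is negligible below.

We shall show that $\|(\hat KQ_2)^2\|$ is at most $1/2$ in case (1) and $1-\Omega(1/\chi)$ in case (2). Since $(\tilde KQ_2)^j=\tilde KQ_2(\hat KQ_2)^{j-1}$, iterating (12) then converges in the stated number of rounds and amplifies the errors of the products by at most $n^{O(1)}$.

Let $\mathcal F=\operatorname{span}(a_s)+\mathcal H_{s+1}$. By Lemma 2.3 (2),
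$$P=P_{\mathcal F}+P_{Z_s^\perp}+o(1).$$
We need one standard consequence of concentration on the sphere and a $1/4$-net. Let $R$ be a uniformly rotated symmetric contraction on a space of dimension $N'\ge N/2$. On a fixed subspace of dimension at most $\sigma N$, its quadratic form at unit vectors is within $O(\sqrt\sigma)$ of $\operatorname{tr}R/N'$, except with probability $e^{-\sigma N}$. The constant is absolute.

(1). First let $Q=Q_0$. Put $A=JP_{\mathcal F}$ and $B=JP_{Z_s^\perp}$. Naming $\hat K$ before round $s+1$ gives $\|A\hat KA\|\le1/100$ by (5), because the $a_k$ are orthogonal to the $b_l$.

Given the past, $B$ is a uniform shift. Given also its final space, its initial space is uniform in a space of dimension at least $N/2$, while the range of $\hat K(A+B)$ lies in a fixed subspace of dimension at most $2\alpha N$. The standard fact, applied to the projection onto the initial space, gives $\|B\hat K(A+B)\|^2=O(\sqrt\alpha)$. Applied to the final space and $\hat K^T\mathcal H$, it gives $\|A\hat KB\|^2=O(\sqrt\alpha)$. So $\|Q_2\hat KQ_2\|\le1/2$ for small $\alpha$. For $Q=Q_0^T$, transpose this product and name $\hat K^T$.

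(2). The operator $\hat K$ differs from $K$ by an operator of rank $O(T)$. So at most $\beta N+O(T)$ of its singular values exceed $1-1/\chi$. Let $S$ be spanned by the corresponding left and right singular vectors. Then $\dim S\le3\beta N$.

Naming $P_S$ in (5) gives $\|P_SP_{\mathcal H_{s+1}}\|^2\le0.01+3\beta$. Since $Q_*P_{\mathcal F}=P_{\mathcal H_{s+1}}Q_*+a_s\otimes b_{s+1}$, the compression of $Q_*P_{\mathcal F}$ to $S$ has norm at most $2\sqrt{0.01+3\beta}$. On $Z_s^\perp$ the operator $Q_*$ is uniformly rotated, with normalized trace $-0.1+o(1)$. Hence $\|P_SQ_2P_S\|\le1/2$ for small $\beta$.

Let $x$ be a unit vector. If its distance from the span of the selected right singular vectors is at least $0.1$, then $|\hat Kx|^2\le1-0.01/\chi$. Otherwise $\hat Kx$ is within $0.1$ of $S$. Then $|P_SQ_2\hat Kx|\le0.6$, and so $|\hat KQ_2\hat Kx|^2\le1-0.64/\chi$. ∎

**Exact answers.** The low-order digits of an exact solution might reveal the chain. We mask them by taking
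$$Q=Q_0+\delta G,$$
where $G$ is an independent $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and $\delta$ is a sufficiently small fixed negative power of $n$. We have $\|G\|\le3$ except with probability $e^{-N/2}$.

Fix $Q_0$. A history of answers determines $Q$ on a subspace $U$ and $Q^T$ on a subspace $U'$. Let $\bar Q$ be the operator that agrees with these data and has the same block as $Q_0$ from $U^\perp$ to $U'^\perp$. Call the history *regular* if $\|\bar Q-Q_0\|\le n\delta$.

Consider a system for $Q$; systems for $Q^T$ are treated symmetrically. By subtracting known solutions and rescaling, we may assume that $|r|=1$ and $r\perp(1-K\bar Q)U$. For $\zeta\in U'^\perp$ put
$$p(\zeta)=(1-K\bar Q)^{-1}(r+K\zeta),\qquad q(\zeta)=\bar Qp(\zeta)+\zeta.$$
Write $P_{U^\perp}p(\zeta)=\sigma(\zeta)e(\zeta)$ with $\sigma(\zeta)\ge0$ and $|e(\zeta)|=1$. For a regular history, the normalization of $r$ gives $1/2\le\sigma(0)\le2n$.

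The *ideal answer* is $(p(\zeta),q(\zeta))$ with $\zeta=\delta\sigma(0)P_{U'^\perp}z$, where $z$ is a new standard vector. It changes $\bar Q$ by $\zeta\otimes e(\zeta)/\sigma(\zeta)$, which has norm at most $4\delta$ when $|z|\le2$. Hence ideal histories of length at most $\sqrt n$ are regular, except with probability $e^{-\Omega(N)}$.

**Lemma 2.6.** *For at most $\sqrt n$ adaptively chosen systems, the laws of the exact and the ideal history are within $n^{-3}$ in total variation.*

*Proof:* Suppose that the history is regular and $Q=\bar Q+\delta X$, where $X:U^\perp\to U'^\perp$ has independent $\mathcal N(0,1/N)$ entries. The exact answer corresponds to $\zeta=\delta Xp$. Regard $\sigma=\sigma(\zeta)$ and $e=e(\zeta)$ as functions of $X$. On the convex set $\|X\|\le3$, their deviations from $\sigma(0)$ and $e(0)$, and their derivatives, are at most $n^{O(1)}\delta$, with an absolute exponent.

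Let $R$ be the rotation taking $e(0)$ to $e$ in the plane of these two vectors. Define
$$\Phi(X)=XR\,\big(1+(\sigma/\sigma(0)-1)\,e(0)\otimes e(0)\big).$$
On the same set, $\Phi(X)-X$ and its derivative are at most $n^{O(1)}\delta$. So $\Phi$ is injective there, and both its Jacobian and the ratio of the Gaussian densities at $\Phi(X)$ and $X$ are $1\pm n^{O(1)}\delta$. The laws of $\Phi(X)$ and $X$ are therefore within $n^{O(1)}\delta+e^{-N/2}$ in total variation.

We have $\zeta=\delta\sigma(0)\Phi(X)e(0)$. Thus $\Phi(X)$ determines the answer, hence $R$, and hence the restriction of $X$ to $e^\perp$. Applying the same reconstruction to an exactly Gaussian matrix gives the ideal answer together with an independent Gaussian remaining block. We may therefore replace exact answers by ideal ones, one at a time. Each replacement costs at most $n^{-4}$ when $\delta$ is small enough. ∎

We can now complete the proof.

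**The Proof of Theorem 1.2.**

(i) Take $\alpha$ as in Lemma 2.5 (1), and choose $\gamma$ large in terms of the exponent of $\delta$. Let $L$ correspond to $Q=Q_0+\delta G$, conditioned on $\|G\|\le3$. Then $\|Q\|<1$, and by Lemma 2.1 a successful output satisfies (3). By Lemma 2.6, it suffices to show that (3) has probability $O(n^{-3})$ when the algorithm receives ideal answers.

A player of the product game simulates those answers as follows. A product with $\bar Q$ costs one round. For a regular history, iterative refinement with $(1-KQ_0)^{-1}$ solves equations in $1-K\bar Q$, reducing the error by a factor $n^2\delta$ per step. The player draws $z$ itself. With a bounded number of uses of Lemma 2.5, it approximates $\sigma(0)$ and then finds $\tilde q$ within $\delta^3$ of the ideal $q(\zeta)$.

The ideal $q(\zeta)=(1-\bar QK)^{-1}(\bar Qr+\zeta)$ is Gaussian on the affine space
$$\mathcal S=\{q:P_{U'}(q-\bar Q(r+Kq))=0\}.$$
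This space is known from the history, and all standard deviations along it are at least $\delta/(4\sqrt N)$. The player adds $\delta^2$ times a new standard vector to $\tilde q$ and projects onto $\mathcal S$. It gives the algorithm the resulting $q$ and $p=r+Kq$.

Adding this noise to the ideal answer changes its law by $O(\delta\sqrt N)$ in total variation. Once the noise is present, an error $\delta^3$ changes the law by another $O(\delta\sqrt N)$. Given the chain and $J$, we can thus couple the simulated and ideal histories step by step. Including the failure event of Lemma 2.5, they differ with probability $O(n^{-3})$.

Each system uses $O(\log n)$ rounds. For small $c_0$, the simulation ends within $T-1$ rounds. The player submits the output $p$ in one more round. Then (11) contradicts (3), except with probability $n^{-3}$.

(ii) We may assume $\chi\le n$, since otherwise no system is submitted and the case $\chi=2$ applies. Take $\alpha$ and $\beta$ as in Lemma 2.5 (2), choose $\gamma$ large in terms of $m$, and let $W$ be the eigenspace of $Q_*$ for the eigenvalue $1$. With $\Delta x=p+q$ and $\Delta y=p-q$, a submitted system becomes
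$$p=(1+H)^{-1}r+Kq,\qquad q=Q_*p,\qquad K=(1-H)(1+H)^{-1}.$$
The player solves it within $n^{-m-10}|r|$ in $O(\chi\log n)$ rounds and adds the prescribed noise. This reproduces the law of the algorithm's history within $O(n^{-3})$. For small $c_m$ the simulation ends within $T-1$ rounds, and Lemma 2.1 and (11) finish the proof as in (i). ∎

## 3 Concluding Remarks.

The proof depends on the cone. A link of the chain has about $2n$ degrees of freedom, which is what lets Lemma 2.2 outweigh $O(T\log n)$ bits of advice. An extreme ray of the nonnegative orthant is described by $\log n$ bits. The argument therefore gives no bound for randomized algorithms for linear programs.

The restriction on the scalings in Theorem 1.2 (ii) enters through Lemma 2.5. The operator $Q_*$ of a semidefinite program preserves norms, so the damping in (12) must come from the scaling. We do not know whether the bound holds for semidefinite programs with arbitrary scalings.

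Theorem 1.2 concerns a single halving of the gap. It does not determine the cost of many successive halvings, or whether the factor $\log^2n$ is necessary. It also counts systems, each with one right-hand side, and is not a bound on running time. Methods that form an entire inverse, such as the linear programming algorithm of Jiang, Kyng and Zöcklein [6], obtain many solutions at once. Similarly, methods that lower the cost of an iteration [4, 5] are not limited by it.

## References

[1] Aida, S., D. Stroock (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters* **1** 75–86.

[2] Allamigeon, X., S. Gaubert, N. Vandame (2022). No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186.

[3] Deza, A., E. Nematollahi, T. Terlaky (2008). How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming* **113** 1–14.

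[4] Huang, B., S. Jiang, Z. Song, R. Tao, R. Zhang (2022). Solving SDP faster: a robust IPM framework and efficient implementation. *Proceedings of FOCS 2022*.

[5] Jiang, H., T. Kathuria, Y.T. Lee, S. Padmanabhan, Z. Song (2020). A faster interior point method for semidefinite programming. *Proceedings of FOCS 2020*.

[6] Jiang, S., R. Kyng, G. Zöcklein (2026). Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[7] Kojima, M., S. Shindoh, S. Hara (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization* **7** 86–125.

[8] Kornowski, G., O. Shamir (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[9] Lee, Y.T., A. Sidford (2019). Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[10] Meckes, E.S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, Cambridge.

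[11] Nemirovsky, A.S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* **8** 153–175.

[12] Nesterov, Y., A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

[13] Nesterov, Y., M.J. Todd (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization* **8** 324–364.

[14] Shida, M., S. Shindoh, M. Kojima (1995, revised 1996). Centers of monotone generalized complementarity problems. Research Report B-303, Department of Mathematical and Computing Sciences, Tokyo Institute of Technology.

[15] Simchowitz, M., A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proceedings of STOC 2018*.

[16] Todd, M.J., Y. Ye (1996). A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* **62** 233–252.

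[17] Tran-Dinh, Q., T. Sun, S. Lu (2017). Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. arXiv:1707.07403.

[18] Woodworth, B., N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* **29**.
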